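# Delayed Divergence of SGD under Structured Covariance: Learning-Rate Scaling Laws in Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when online SGD with a constant step size $\eta$ becomes unstable in a two-layer quadratic network. The inputs are Gaussian with covariance eigenvalues $i^{-\beta}$, $0<\beta<1$, and the teacher lies in a fixed leading eigenspace. Pre-activations are of order one at initialization, and the width $m$ is fixed as the dimension $d$ grows. Over a polynomial range of step sizes, SGD first learns and blows up only much later.

For $\beta<1/2$ and $1/\operatorname{tr}\Sigma\ll\eta\le d^{-c}/\operatorname{tr}\Sigma^2$, we reduce the late risk curve to a scalar ODE. It gives the exact blow-up time, the order in which features are forgotten, and the critical weight decay. For $\beta>1/2$, noisy labels and large $m$, the step size that blows up after $1\ll n\ll d$ samples is an explicit constant times $n^{-(1-\beta)}m^{-(\beta-1/2)}$. For $\eta\propto1/\operatorname{tr}\Sigma$, we bracket the stability threshold on horizons of order $d$, sharply for wide networks with noisy labels. Above the threshold, blow-up takes $\Theta(d)$ samples.

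**Keywords:** scaling laws, learning rate, training instability, stochastic gradient descent, shallow neural network

## 1. Introduction

Scaling laws forecast long training runs from short ones [11, 13], but a step size that works in a short run need not work in a long one. In language models, the best learning rate falls as a power of the token budget [4], and weight decay has been reported to suppress sudden divergences [9]. Solvable models with feature learning explain the decreasing part of the loss curve [1, 16]. This paper studies how that part ends.

Our starting point is the anisotropic model of Yu, Vural, Tong and Erdogdu [19]:

$$y=\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-\langle\theta_j,\Sigma\theta_j\rangle\big)+\epsilon,\qquad x\sim\mathcal N(0,\Sigma).\tag{1.1}$$

They derive a scaling law for vanilla SGD with $\eta=o(1/d)$. In their experiments it is unstable near $\eta=1/r_{\rm eff}$, where $r_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|$. They read this as evidence that vanilla SGD needs conservative steps, and leave a rigorous description of the instability open.

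Linear regression is well understood. Its risk solves a linear Volterra equation [14], its critical step size is of order $1/\operatorname{tr}\Sigma$ [17], and slowly decaying spectra give a phase of eventual divergence [18]. For networks, high-dimensional ODE limits [2, 5, 8] describe bounded values of $\eta n$, where $n$ is the number of samples. The anisotropic analyses in [6, 7] concern gradient flow or weak recovery. The instability of (1.1) appears when $\eta n$ is polynomially large, beyond the reach of these results. We ask:

*For how many samples can SGD sustain a given step size, and what happens to the learned features before it fails?*

### 1.1. Our contributions

We take $\sigma_i=i^{-\beta}$ with $0<\beta<1$, a teacher in a fixed leading eigenspace, and order-one initial pre-activations. The width $m$ is fixed as $d\to\infty$. Large-width statements send $m\to\infty$ afterwards.

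1. **Exact late trajectory.** For $\beta<1/2$ and $1/\operatorname{tr}\Sigma\ll\eta\le d^{-c}/\operatorname{tr}\Sigma^2$, Section 3.1 gives the risk curve up to blow-up and the critical weight decay. Features keep migrating between neurons, so the natural feature-by-feature calculation gives the wrong curve.
2. **A scaling law for the step size.** For $\beta>1/2$ and $1/\operatorname{tr}\Sigma\ll\eta\ll1$, blow-up takes $\Theta(\eta^{-1/(1-\beta)})$ samples (Section 3.2). With label noise and large $m$, we find the exact constant and its dependence on $m$.
3. **The threshold at $1/r_{\rm eff}$.** Section 3.3 treats the step sizes at which [19] observed instability. We bracket the threshold and show that blow-up above it takes $\Theta(d)$ samples, long after learning has finished.

## 2. Problem Setting

Let $\Sigma=\operatorname{diag}(i^{-\beta})_{i\le d}$ with $0<\beta<1$. The noise $\epsilon$ in (1.1) is independent of $x$, centered and sub-Gaussian, with variance $\varsigma^2\ge0$.

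**Assumption 1 (Leading-eigenspace teacher).** *The directions $\theta_j$ lie in the span of the first $r$ eigenvectors of $\Sigma$, and $\lambda_j\ge0$. The teacher and the noise law do not depend on $d$.*

No alignment is needed inside this span. Let $S=\sum_j\lambda_j\Sigma^{1/2}\theta_j\theta_j^\top\Sigma^{1/2}$ have eigenvalues $s_1\ge s_2\ge\cdots$ and unit eigenvectors $\varphi_j$. In the aligned model of [19], $s_j\asymp j^{-(\alpha+\beta)}$. Since the $\lambda_j$ may vanish, we can assume $r\ge m$.

**Student Network.** The student is $\hat y=\frac1m\|W^\top x\|^2-b$, with $W\in\mathbb R^{d\times m}$. Setting $U=\Sigma^{1/2}W/\sqrt m$, its risk is

$$R:=\mathbb E(y-\hat y)^2=\varsigma^2+2\|S-UU^\top\|_F^2+(b-\|U\|_F^2)^2 .\tag{2.1}$$

We call the first $r$ rows of $U$ the *signal block* $X$, and the remaining rows the *bulk* $Y$. The matrix $C=Y^\top Y$ is the covariance of the noise that the bulk adds to the normalized pre-activations.

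**Training.** Each step uses a fresh sample, with residual $\mathfrak r=y-\hat y$:

$$W_{n+1}=(1-\rho/N)\big(W_n+\eta\,\mathfrak r\,xx^\top W_n\big),\qquad b_{n+1}=b_n-\eta\,\mathfrak r.\tag{SGD}$$

For $\rho=0$ this is vanilla SGD on the squared loss, with the width scaling of [19, Appendix B]. The constant $\rho\ge0$ is a weight decay, which we allow only in Regime I below. We initialize $b_0=0$ and $W_{0,ij}\sim_{\rm iid}\mathcal N(0,m\nu_0/\operatorname{tr}\Sigma)$ for a fixed $\nu_0>0$. Unit-variance pre-activations correspond to $\nu_0=1/m$.

The time scale $N$ depends on the regime. Here $c>0$ and $\bar\eta>0$ are constants.

| Regime | Spectrum | Step size | $N$ |
|---|---|---|---|
| I | $\beta<1/2$ | $\eta\operatorname{tr}\Sigma\to\infty$ and $\eta\operatorname{tr}\Sigma^2\le d^{-c}$ | $1/(\eta^2\operatorname{tr}\Sigma^2)$ |
| II | $\beta>1/2$ | $\eta\operatorname{tr}\Sigma\to\infty$ and $\eta\to0$ | $\eta^{-1/(1-\beta)}$ |
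| III | any $\beta\in(0,1)$ | $\eta=\bar\eta/\operatorname{tr}\Sigma$ | $d$ |

Let $n_L=\min\{n:R_n>L\}$. We say that SGD *blows up between $t_-N$ and $t_+N$* if, for every $\delta>0$ and every sufficiently large fixed $L$,

$$\mathbb P(t_--\delta\le n_L/N\le t_++\delta)\to1\qquad(d\to\infty).$$

In large-width statements, the teacher and $\nu_0$ may depend on $m$ under one of two conditions.

- **(W1)** $\varsigma>0$ is fixed, $s_j=O(j^{-\gamma})$ uniformly in $m$ for some $\gamma>1/2$, and $\nu_0=o(m^{-1/2})$.
- **(W2)** $\varsigma=0$, $r\ge2m$, $s_j\asymp j^{-\gamma}$ for $j\le r$ with $1/2<\gamma<1$, and $\nu_0=O(m^{-\gamma})$.

## 3. Main Result: Learning, forgetting and blow-up

By Lemma 9, the least risk available when $C=\nu I$ is

$$\Phi(\nu)=\varsigma^2+2\|S\|_F^2+2m\nu^2-2\sum_{j\le m}(s_j-\nu)_+^2 .\tag{3.1}$$

In particular, $\Phi(0)$ is the best risk at width $m$. Put $n_0=\eta^{-1}\log^{19}(1/\eta)$. In every regime, $n_0/N$ is polynomially small in $\eta$, and the run looks healthy at first.

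**Proposition 1 (Learning phase).** *Under Assumption 1, in each regime, $R_n\to\Phi(\nu_0)$ in probability whenever $n_0\le n=o(N)$.*

### 3.1. The exact trajectory for $\beta<1/2$

Define

$$\Psi(\nu)=\frac1m\sum_{j\le m}\Big[\Phi(\nu)(s_j\vee\nu)+8\nu(s_j\vee\nu)^2\Big],\qquad \rho_*=\inf_{\nu\ge\nu_0}\frac{\Psi(\nu)}{2\nu}.$$

Let $\nu(t)$, for $0\le t<t_*$, be the maximal solution of

$$\dot\nu=\Psi(\nu)-2\rho\nu,\qquad\nu(0)=\nu_0.\tag{3.2}$$

**Theorem 2.** *Under Assumption 1, the following hold in Regime I.*

*(i) For each $t_1<t_*$, in probability and uniformly over $n_0\le n\le t_1N$,*

$$R_n-\Phi(\nu(n/N))\to0,\qquad C_n-\nu(n/N)I\to0 .$$

*If $s_m>s_{m+1}$ or $s_m=0$, then also $X_nX_n^\top-\sum_{j\le m}(s_j-\nu(n/N))_+\varphi_j\varphi_j^\top\to0$.*

*(ii) If $\rho\ge\rho_*$, then $t_*=\infty$ and $\nu$ is bounded. If $\rho<\rho_*$, then SGD blows up with*

$$t_-=t_+=t_*=\int_{\nu_0}^\infty\frac{d\nu}{\Psi(\nu)-2\rho\nu}<\infty .$$

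*(iii) Suppose $0<t<t_*$ and $s_1>s_m\vee\nu(t)$. There is $c'>0$ such that, for every $\delta>0$, with probability tending to one, $X_n$ moves by at least $c'$ during $tN\le n\le(t+\delta)N$.*

**Remark 3.**

- *Forgetting.* The student is a soft-thresholded teacher. For $\rho=0$ the threshold rises and removes the features one at a time, weakest first.
- *Equipartition.* Strong features inject more gradient noise than weak ones, yet $C_n$ stays scalar. The reason is that the strongest feature keeps moving to the least noisy direction of neuron space, as (iii) shows. Keeping each feature in its own direction overestimates the initial slope of the risk whenever $s_1>s_m\vee\nu_0$ (Appendix C). This motion differs from the diffusive representational drift of [15], since it is driven by a bias in the accumulated noise.
- *Width.* Under (W2) with $\rho=0$, we have $t_*\asymp m^{2\gamma-1}$. The step size that blows up after $n$ samples is then of order $m^{\gamma-1/2}(n\operatorname{tr}\Sigma^2)^{-1/2}$.

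### 3.2. A scaling law for the step size when $\beta>1/2$

Put $q=1/\beta-1\in(0,1)$ and $\kappa_\beta=4^{q-1}\Gamma(1-q)/(1-\beta)$. The fractional Riccati equation

$$\mathsf u(p)=q\int_0^p(p-p')^{q-1}\big(1+\mathsf u(p')^2\big)\,dp'\tag{3.3}$$

has an increasing solution that explodes at a finite $p_*$ (Appendix D). Define $u$ and $t_\beta$ by

$$u\Big(\int_0^p\frac{dp'}{\mathsf u(p')}\Big)=\mathsf u(p),\qquad t_\beta=\int_0^{p_*}\frac{dp}{\mathsf u(p)},$$

and let $\tau_m=(\sqrt{2m}/\varsigma)\,(\kappa_\beta\varsigma\sqrt{2m})^{-1/q}$.

**Theorem 4.** *Under Assumption 1, the following hold in Regime II.*

*(i) For every $m$ there are $0<t_-\le t_+<\infty$ such that SGD blows up between $t_-N$ and $t_+N$.*

*(ii) Under (W1), one can take $t_\pm=(1+o_m(1))\,t_\beta\tau_m$. Moreover, fix $t_1<t_\beta$ and $\delta>0$. For every sufficiently large $m$, with probability tending to one as $d\to\infty$,*

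$$\Big|R_n-\varsigma^2\Big(1+u\big(\tfrac n{\tau_mN}\big)^2\Big)\Big|\le\delta\qquad\text{for all }n_0\le n\le t_1\tau_mN .$$

**Remark 5.** Solving $n=t_\beta\tau_mN$ for $\eta$ gives the step size that blows up after $n$ samples, in the setting of (ii) and for $1\ll n\ll d$:

$$\eta_{\max}(n,m)\sim\frac{t_\beta^{1-\beta}}{\kappa_\beta^{\beta}\,\varsigma}\;n^{-(1-\beta)}\,(2m)^{-(\beta-1/2)} .\tag{3.4}$$

Neither $d$ nor the teacher appears. Wider networks need smaller steps, although $\eta$ is already in mean-field units. The form resembles the fits in [4], which concern the optimal rate of a different optimizer.

### 3.3. The stability threshold at $\eta\asymp1/r_{\rm eff}$

Define

$$\Xi_m=\inf_{\nu\ge\nu_0}\Big[\frac{\Phi(\nu)}{4\nu}+2(s_m\vee\nu)\Big].$$

**Theorem 6.** *Under Assumption 1, the following hold in Regime III.*

*(i) If $\bar\eta<1/(\Xi_m+2s_1-2s_m)$, there is $L$ such that $\mathbb P(n_L>td)\to1$ for every fixed $t$.*

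*(ii) If $\bar\eta>1/\Xi_m$, then SGD blows up between $t_-d$ and $t_+d$ for some $0<t_-\le t_+<\infty$.*

*(iii) As $m\to\infty$, we have $\Xi_m\sim\varsigma\sqrt{m/2}$ under (W1) and $\Xi_m\asymp m^{1-\gamma}$ under (W2). In both cases the ratio of the two thresholds tends to one.*

The thresholds coincide when $s_1=s_m$, for instance when $m=1$. So in our setting the instability reported in [19] is real, but it does not obstruct learning. Learning ends after $\tilde O(r_{\rm eff})$ samples, while blow-up takes $\Theta(d)$.

The theorems above concern the first passage above each fixed level. With Gaussian noise and a large enough step, the divergence is also permanent.

**Proposition 7.** *There is an absolute constant $K$ with the following property. Let $\Sigma\succ0$ be arbitrary with $r_{\rm eff}\ge8$. Let $\epsilon\sim\mathcal N(0,\varsigma^2)$, $\rho=0$ and $\varsigma\eta\operatorname{tr}\Sigma\ge K$. Then, for every teacher, every width and every $W_0\ne0$, we have $R_n\to\infty$ almost surely.*

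## 4. Conclusion

Under anisotropic data, learning and instability take place on different time scales. Gradient noise collects in the low-variance directions, raises the risk, and so feeds itself. The result is a limit on the step size that depends on the horizon and the width.

**Limitations.** We do not treat widths that grow with $d$, the vanishing pre-activations used in [19], or $\beta=1/2$ outside Regime III. At fixed $m$, the blow-up times in Regimes II and III are determined only up to constants. The limit there is a differential inclusion whose solutions we have not shown to be unique.

## Appendix A. Preliminaries for Proofs

**Proof organization.** Appendix A describes the landscape seen by the signal block. Appendix B reduces SGD to a deterministic inclusion and proves Proposition 1. Appendix C proves Theorem 2, Appendix D proves Theorems 4 and 6, and Appendix E proves Proposition 7.

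**Additional notation and definitions.** The constants $K,c>0$ do not depend on $d$ and may change from line to line. Write $z=\Sigma^{-1/2}x=(z_{\rm s},z_{\rm b})$ with $z_{\rm s}\in\mathbb R^r$. We identify $S$ with its leading $r\times r$ block when convenient. Put $\{A,B\}=AB+BA$ and

$$h=U^\top z,\quad F=X^\top X+C,\quad e=b-\operatorname{tr}F,\quad H=2F-eI,\quad G=\mathbb E[\mathfrak r^2hh^\top].$$

Let $\zeta=(U,b)$ and $\vartheta=(X,b)$, both with the Euclidean norm. By (2.1),

$$R=f(\vartheta,C):=\varsigma^2+2\|S\|_F^2-4\operatorname{tr}(X^\top SX)+2\|F\|_F^2+e^2 .$$

The matrix $G$ is also a polynomial in $(\vartheta,C)$. The sublevel sets of $R$ are bounded uniformly in $d$.

Apart from weight decay, one step adds $\eta g$ to $\zeta$, where $g=(\mathfrak r\,\Sigma zh^\top,-\mathfrak r)$. Since $\mathbb E[\mathfrak r zz^\top]=2(S-UU^\top)+eI$, its mean is

$$\bar g=\big(\Sigma(2SU-UH),\,-e\big)=-P\nabla R,\qquad P(U,b):=(\Sigma U/4,\;b/2).\tag{A.1}$$

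On bounded sets, the derivatives of $\bar g$ are bounded uniformly in $d$, and Hölder's inequality gives

$$\|g(\zeta)\|_{L^p}\le K_p\|\Sigma\|_F,\qquad\|g(\zeta)-g(\zeta')\|_{L^2}\le K\|\Sigma\|_F\|\zeta-\zeta'\|.\tag{A.2}$$

Finally, put $T=\eta N$ and define two measures on $[0,\infty)$:

$$\mu_d=\eta T\sum_{i>r}\sigma_i^2\,\delta_{T\sigma_i},\qquad\pi_d=\frac1{\operatorname{tr}\Sigma}\sum_{i>r}\sigma_i\,\delta_{T\sigma_i}.$$

**Lemma 8 (Scales).** *In each regime there is $c_0\in(0,1)$ such that, for large $d$, $\eta\operatorname{tr}\Sigma^2+1/T\le\eta^{c_0}$ and $T\le\eta^{-1/c_0}$. Also,*

$$\lim_{\Lambda\to\infty}\limsup_{d\to\infty}\;\eta\sum_{i:\,T\sigma_i>\Lambda}\sigma_i=0.\tag{A.3}$$

*Moreover, $\mu_d\to\mu$ vaguely and $\pi_d\to\pi$ weakly, with the following limits.*

- *Regime I: $\mu=\pi=\delta_0$.*
- *Regime II: $\mu(d\omega)=\beta^{-1}\omega^{-q}d\omega$ and $\pi=\delta_0$.*
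- *Regime III: $\pi$ is an atomless probability measure on $(0,\infty)$, and $\mu(d\omega)=\bar\eta\,\omega\,\pi(d\omega)$.*

**Proof** Use $\operatorname{tr}\Sigma\sim d^{1-\beta}/(1-\beta)$. In Regimes I and II we have $T\sigma_d\to0$. The indices $i\le\delta d$ carry a fraction $O(\delta^{1-\beta})$ of $\operatorname{tr}\Sigma$, and in Regime I a fraction $O(\delta^{1-2\beta})$ of $\operatorname{tr}\Sigma^2$. This gives the Dirac limits.

The other limits are Riemann sums in $\omega=Ti^{-\beta}$. We use $\eta T^q=1$ in Regime II and $T\sim\bar\eta(1-\beta)d^\beta$ in Regime III. The expression in (A.3) is at most $1/\Lambda$ in Regime I and $K\Lambda^{-(1/\beta-1)}$ otherwise. The polynomial bounds follow from the table in Section 2. ∎

**Lemma 9 (Landscape).** *Let $C\succeq0$ have eigenvalues $c_1\le\dots\le c_m$. Every critical point of $f(\cdot,C)$ with positive semidefinite Hessian is a global minimizer, and the minimum is*

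$$f^*(C)=\varsigma^2+2\|S\|_F^2+2\sum_{j\le m}\big[c_j^2-(s_j-c_j)_+^2\big].$$

*At a minimizer, $e=0$ and $X=\sum_{j\le m}(s_j-c_j)_+^{1/2}\varphi_jv_j^\top$, for some orthonormal families with $S\varphi_j=s_j\varphi_j$ and $Cv_j=c_jv_j$. Moreover,*

$$Fv_j=(s_j\vee c_j)v_j,\qquad G=f^*(C)F+8FCF.\tag{A.4}$$

**Proof** Use the coordinates $(X,e)$. Criticality gives $e=0$ and $SX=XF$. So $X^\top XF$ is symmetric, and $X^\top X$ commutes with $C$. Take a common eigenbasis $v_j$ with eigenvalues $a_j$ and $c_j$, not yet ordered.

Call $j$ *active* if $a_j>0$. For active $j$, the vector $\varphi_j=Xv_j/\sqrt{a_j}$ is an eigenvector of $S$ with eigenvalue $t_j=a_j+c_j$. Complete these vectors to an eigenbasis of $S$, and call the added vectors *unused*.

The second variation in a direction $V$ is a positive multiple of

$$\operatorname{tr}(V^\top VF)-\operatorname{tr}(V^\top SV)+\tfrac12\|X^\top V+V^\top X\|_F^2 .$$

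Its nonnegativity has three consequences.

- Take $V=\varphi_iv_j^\top$ with $\varphi_i$ unused and of eigenvalue $t_i$. Then $t_i\le a_j+c_j$ for every $j$.
- Take $V=\varphi_iv_j^\top$ with $i$ active and $j$ inactive. Then $c_i\le c_j$.
- For active $i\ne j$, the form on the span of $\varphi_iv_j^\top$ and $\varphi_jv_i^\top$ has determinant $-(t_i-t_j)(c_i-c_j)$. So this number is nonnegative.

Hence the active indices pair the largest eigenvalues of $S$ with the smallest eigenvalues of $C$, in opposite order. After relabeling, $a_j=(s_j-c_j)_+$. All such points have the value $f^*(C)$, and a global minimizer is among them.

For $e=0$, Wick's formula gives $\mathbb E[\mathfrak r^2zz^\top]=RI+8(S-UU^\top)^2$. At a critical point, $(S-UU^\top)U$ has signal block $0$ and bulk block $-YF$. This proves (A.4). ∎

## Appendix B. Reduction to a deterministic inclusion

Let $\mathcal K(C)$ be the compact set of pairs $(F,G)$ at minimizers of $f(\cdot,C)$. A *limit path* on $[0,\bar t]$ is a continuous function $C(t)$, together with measurable $(\bar F(t),\bar G(t))\in\operatorname{conv}\mathcal K(C(t))$, such that

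$$C(t)=\nu_0\!\int\!\Pi_\omega(t,0)\Pi_\omega(t,0)^\top\pi(d\omega)+\int\!\!\int_0^t\Pi_\omega(t,s)\bar G(s)\Pi_\omega(t,s)^\top ds\,\mu(d\omega).\tag{B.1}$$

Here $\partial_t\Pi_\omega(t,s)=-(2\omega\bar F(t)+\rho I)\Pi_\omega(t,s)$ and $\Pi_\omega(s,s)=I$. The convex hull plays the same role as in Filippov's theory of sliding motion [10].

**Proposition 10 (Reduction).** *Fix $t_0>0$ and $L>\lim R_0$. There are events $\Omega_d$ with $\mathbb P(\Omega_d)\to1$ such that every sequence of outcomes in $\Omega_d$ has a subsequence with the following properties.*

1. *$\min(n_L/N,t_0)$ converges to some $\bar t$.*
2. *Up to step $\min(n_L,t_0N)$, $C_n-C(n/N)\to0$ uniformly, for a limit path on $[0,\bar t]$ extended constantly beyond $\bar t$.*
3. *Between step $n_0$ and that step, $R_n-f^*(C_n)\to0$ uniformly.*
4. *If $\bar t<t_0$, then $f^*(C(\bar t))=L$.*

Proposition 1 follows. Indeed, $C(0)=\nu_0I$ and $\Phi(\nu_0)<L$, so $\bar t>0$, and limit paths are continuous.

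For the proof, let $K_L$ bound $\|F\|$ on $\{R\le L\}$, and define

$$\underline c=\frac{\nu_0}2\int e^{-(4\omega K_L+2\rho)t_0}\,\pi(d\omega),\qquad\bar n=n_L\wedge\lceil t_0N\rceil\wedge\min\{n:\lambda_{\min}(C_n)<\underline c\}.$$

All martingales below are stopped at $\bar n$. We use one estimate repeatedly. If martingale increments, possibly Hilbert-valued, have $L^p$ norm at most $K_pa$ for every $p$, then the maximal partial sum over $k$ steps has $L^p$ norm at most $K_p'a\sqrt k$. This follows from the Burkholder and Doob inequalities. Since $N\le\eta^{-K}$, a union bound over all starting steps costs an arbitrarily small power of $\eta$.

### B.1. Approximate descent

Put $\varepsilon=\eta^{c_0/3}$. The next lemma is a pseudo-trajectory estimate in the sense of [3].

**Lemma 11.** *With probability $1-o(1)$, for all $n\le n'\le\bar n$ and $w=\eta(n'-n)$,*

$$R_{n'}+2\eta\sum_{k=n}^{n'-1}\|\bar g(\zeta_k)\|^2\le R_n+K\varepsilon(1+w),\tag{B.2}$$

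$$\|\zeta_{n'}-\zeta_n\|\le\eta\sum_{k=n}^{n'-1}\|\bar g(\zeta_k)\|+K\varepsilon(1+w).\tag{B.3}$$

**Proof** By (A.2) and Lemma 8, with probability $1-o(1)$ the martingale part is at most $\varepsilon$ on every stretch of $\lceil1/\eta\rceil$ steps. Weight decay contributes $O(1/T)$ on such a stretch. This gives (B.3).

By Grönwall's inequality, on each stretch SGD stays within $K\varepsilon$ of the flow $\dot\zeta=\bar g(\zeta)$. Along the flow, $\dot R\le-2\|\bar g\|^2$, because $P\preceq I/2$. Summing over stretches gives (B.2). ∎

### B.2. The bulk

For an interval $B$, let $Y_B$, $\Sigma_B$ and $z_B$ be the restrictions to the indices $i>r$ with $T\sigma_i\in B$. Put $C_B=Y_B^\top Y_B$.

**Lemma 12.** *(i) For bounded $B$, uniformly in $n\le\bar n$,*

$$C_{B,n}=\nu_0\pi_d(B)I+\frac1N\sum_{k<n}\Big[\mu_d(B)G_k-\{TY_{B,k}^\top\Sigma_BY_{B,k},H_k\}-2\rho C_{B,k}\Big]+o_{\mathbb P}(1).$$

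*(ii) We have $\max_{n\le\bar n}\operatorname{tr}C_{(\Lambda,\infty),n}\le\delta(\Lambda)+o_{\mathbb P}(1)$, where $\delta(\Lambda)\to0$ as $\Lambda\to\infty$.*

*In particular, $C_n$ is asymptotically equicontinuous as a function of $n/N$.*

**Proof** Before weight decay, one step changes $C_B$ by

$$\eta\,\mathfrak r\,(\xi h^\top+h\xi^\top)+\eta^2\mathfrak r^2\|\Sigma_Bz_B\|^2hh^\top,\qquad\xi=Y_B^\top\Sigma_Bz_B.\tag{B.4}$$

By (A.1), the first term has mean $-\eta\{Y_B^\top\Sigma_BY_B,H\}$.

(i) Both terms of (B.4) are $O(1/N)$ in $L^2$, so the martingale part is $O_{\mathbb P}(N^{-1/2})$. Replacing $\|\Sigma_Bz_B\|^2$ by its mean costs in total at most $K\eta T(\operatorname{tr}\Sigma_B^4)^{1/2}\le K\sqrt{\eta/T}$. The initial value concentrates, because $\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2\to0$.

(ii) Split the indices into $O(\log T)$ bands $B$, on each of which $\sigma_i\in(\sigma/2,\sigma]$ for some $\sigma\le1$. Put $Q=\operatorname{tr}C_B$ and $v=\eta\operatorname{tr}\Sigma_B$. By (A.3), $v\le1$ for large $\Lambda$. Since $F\succeq\underline cI$ and $2|e|\le\underline c+e^2/\underline c$,

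$$Q_{k+1}\le(1+\eta\sigma a_k)Q_k+K\eta\sigma v+M_{k+1},\qquad a_k=-\underline c+e_k^2/\underline c .$$

Here $M_k$ is a martingale difference of size $O(\eta\sigma)$ in every $L^p$. As $e^2\le\|\bar g\|^2$, (B.2) gives

$$\prod_{k=n}^{n'-1}(1+\eta\sigma a_k)\le K\exp\big(-\underline c\,\sigma\eta(n'-n)/2\big).$$

With probability $1-o(1)$, the partial sums of $M_k$ are at most $\eta^{1/3}$ on every stretch of $\lceil1/(\eta\sigma)\rceil$ steps, for every band. The $a_k$ are bounded. So, by summation by parts, each stretch contributes at most $K\eta^{1/3}$ to $Q$, and that contribution then decays geometrically. Thus $\max_kQ_k\le K(Q_0+v+\eta^{1/3})$.

Sum over the bands, and use (A.3) and the tightness of $\pi_d$. ∎

### B.3. The signal block tracks the global minimum

Put $\ell=\log^2(1/\eta)$. A *window* is a stretch of $\lceil\ell/\eta\rceil$ steps. It is *moving* if $\zeta$ leaves the ball of radius $\ell^{-3}$ around its starting point. The *gap* of a state is $R-f^*(C)$.

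**Lemma 13 (Escape).** *For each $\delta>0$ there is $p_0>0$ such that the following holds for large $d$. A window that starts with $R\le L$, $C\succeq\underline cI$ and gap greater than $\delta$ is moving with probability at least $p_0$.*

The proof couples two runs, as in [12]. No noise is injected here, so we separate the runs by reflecting one sample in a way that preserves its residual.

**Proof** Let $\zeta_0$ be the starting state. If $\|\bar g(\zeta_0)\|\ge K_1\ell^{-3}$ for a large constant $K_1$, the drift carries $\zeta$ out of the ball within $\lceil1/\eta\rceil$ steps, with probability $1-o(1)$. So assume the opposite. Then (A.1) gives $H\succeq\underline cI$ and $\|\Sigma Y\|_F\le K\ell^{-3}$.

*Step 1: linearization.* Let $\mathcal A=-P\nabla^2_\vartheta f$ at $\zeta_0$. It is similar to a symmetric matrix through a fixed change of basis. By Lemma 9 and compactness, its largest eigenvalue satisfies $\lambda_*\ge c$.

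Let $v=(v_X,v_b)$ be a unit left eigenvector for $\lambda_*$. Then $\langle Pv,\nabla^2_\vartheta f\,Pv\rangle\le-c$, while $\partial_b^2f=2$. Hence $\|v_X\|\ge c$.

Since $\|\Sigma Y\|_F\le K\ell^{-3}$, the Jacobian of $\bar g$ in the ball is within $K\ell^{-3}$ of

$$\mathcal J(\Delta\vartheta,\Delta Y)=(\mathcal A\,\Delta\vartheta+\mathcal B\,\Delta Y,\;-\Sigma\,\Delta Y\,H),$$

for some $\mathcal B$ with $\|\mathcal B\|\le K$. The bulk block of $I+\eta\mathcal J$ is a contraction. With $\chi=1+\eta\lambda_*$, it follows that

$$\|(I+\eta\mathcal J)^k\|\le K\chi^k,\qquad\|(I+\eta\mathcal J)^k\Delta\|\ge\chi^k\big(|\langle v,\Delta\vartheta\rangle|-K\|\Delta Y\|\big).\tag{B.5}$$

*Step 2: reflection.* Define

$$z'=(-z_{\rm s},\;z_{\rm b}+2YC^{-1}X^\top z_{\rm s}).$$

This is a linear involution. It preserves $h$ and $y$, and hence $\mathfrak r$. Also $\|z'\|^2-\|z\|^2=4z_{\rm s}^\top XC^{-1}h$.

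The pair $(z_{\rm s},h)$ has a density, so $Z=\mathfrak r\,z_{\rm s}^\top\Sigma v_Xh$ is almost surely nonzero. Its law depends continuously on parameters in a compact set. So for some $c,K$, the event

$$\mathcal E=\{|Z|\ge c,\ \|z_{\rm s}\|+\|h\|+|\epsilon|\le K\}$$

has probability at least $1/2$. It is invariant under the reflection, and on it the Gaussian densities at $z$ and $z'$ are comparable.

Run SGD twice from $\zeta_0$, with first samples $(z,\epsilon)\in\mathcal E$ and $(z',\epsilon)$, and with common samples afterwards. Let $\Delta_0$ be the difference after the first step. Its bias part is zero, and its weight part is $(1-\rho/N)\eta\,\mathfrak r\,\Sigma(z-z')h^\top$. Therefore

$$\|\Delta_0\|\le K\eta,\qquad|\langle v,\Delta\vartheta_0\rangle|\ge c\eta,\qquad\|\Delta Y_0\|\le K\eta\ell^{-3}.$$

*Step 3: separation.* Until one of the runs leaves the ball,

$$\Delta_{k+1}=(I+\eta\mathcal J)\Delta_k+\eta E_k+\eta M_{k+1}.$$

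Here $\|E_k\|\le K\ell^{-3}\|\Delta_k\|$. By (A.2), $M_{k+1}$ is a martingale difference with conditional second moment at most $K\operatorname{tr}\Sigma^2\|\Delta_k\|^2$. After an exit, continue the recursion with $E=M=0$.

Let $D=\max_k\chi^{-k}\|\Delta_k-(I+\eta\mathcal J)^k\Delta_0\|_{L^2}$, where $k$ ranges over the window. Duhamel's formula and (B.5) give

$$D\le K\big(\ell^{-2}+\sqrt{\ell\eta\operatorname{tr}\Sigma^2}\big)(D+\|\Delta_0\|).$$

So $D=o(\eta)$. By (B.5), with probability $1-o(1)$ the final difference has norm at least $c\eta e^{c\ell}\gg1$. This is impossible unless one of the runs has left the ball.

Let $p(z,\epsilon)$ be the probability that the window is moving, given its first sample. We have shown $p(z,\epsilon)+p(z',\epsilon)\ge1-o(1)$ on $\mathcal E$. Integrating over $\mathcal E$ and changing variables gives $(1+K)\,\mathbb Ep\ge1/2-o(1)$. ∎

**Lemma 14 (Tracking).** *In probability, $\max_{n_0\le n\le\bar n}\,(R_n-f^*(C_n))\to0$.*

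**Proof** Fix $\delta>0$ and divide time into windows. Consider $J=\lceil\ell^8\rceil$ consecutive windows that end by $\bar n$. By (B.3) and Cauchy–Schwarz, a moving window has $\eta\sum\|\bar g\|^2\ge c\ell^{-7}$. So, by (B.2), at most $K\ell^7$ of these windows are moving.

By Lemma 13 and Azuma's inequality, the probability that all $J$ windows start with gap above $\delta$, while so few are moving, is at most $e^{-cJ}$. A union bound shows that, with probability $1-o(1)$, every such group contains a step with gap at most $\delta$.

Each $n\in[n_0,\bar n]$ is therefore preceded, within $n_0$ steps, by such a step $n'$. Now (B.2) gives $R_n\le R_{n'}+o(1)$, and Lemma 12 gives $C_n-C_{n'}=o_{\mathbb P}(1)$ uniformly. ∎

### B.4. Proof of Proposition 10

Apply the lemmas to intervals with rational endpoints, and to integer $\Lambda$. A diagonal argument gives events $\Omega_d$, with $\mathbb P(\Omega_d)\to1$, on which all the error terms tend to zero.

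Fix a sequence of outcomes in $\Omega_d$. Pass to a subsequence along which:

- $\bar n/N\to\bar t$;
- $C$ and every $C_B$ with $B$ bounded converge uniformly in the time $n/N$;
- $(F,G)$ converges weak-$*$ in $L^\infty[0,\bar t]$ to some $(\bar F,\bar G)$.

By Lemmas 9 and 14, at every $t\in(0,\bar t)$ we have $e\to0$, and the distance from $(F,G)$ to $\mathcal K(C(t))$ tends to zero. Thus $H\to2\bar F$ weak-$*$. By Mazur's lemma, $(\bar F,\bar G)\in\operatorname{conv}\mathcal K(C)$ almost everywhere.

Partition $[0,\Lambda]$ into intervals $B$ of length $\iota$, and let $\omega$ be the left endpoint of $B$. Then $TY_B^\top\Sigma_BY_B=\omega C_B+O(\iota\operatorname{tr}C_B)$. So Lemma 12(i) gives, in the limit,

$$\dot C_B=\mu(B)\bar G-\{2\omega\bar F+\rho I,\,C_B\}+O(\iota\operatorname{tr}C_B),\qquad C_B(0)=\nu_0\pi(B)I .$$

The propagators $\Pi_\omega$ are contractions. Solving these equations and summing over $B$ therefore leaves a total error $O(\iota)$. Let $\iota\to0$ and then $\Lambda\to\infty$, using Lemma 12(ii). This proves (B.1).

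The first term of (B.1) is at least $2\underline cI$. So, eventually along the subsequence, $\bar n=n_L\wedge\lceil t_0N\rceil$. By (B.2), $R_n<L$ for $n\le n_0$. If $\bar t<t_0$, then $\bar n=n_L>n_0$ and $R_{\bar n}\to L$, and Lemma 14 gives $f^*(C(\bar t))=L$. ∎

It now suffices to prove bounds that hold for every limit path, with constants independent of $L$ and $t_0$.

## Appendix C. Proof of Theorem 2

In Regime I, (B.1) says $\dot C=\bar G-2\rho C$ with $C(0)=\nu_0I$. Write $C=\nu I+C^\circ$ with $\operatorname{tr}C^\circ=0$, and put

$$G_j(\nu)=\Phi(\nu)(s_j\vee\nu)+8\nu(s_j\vee\nu)^2 .$$

Let $(F,G)\in\mathcal K(C)$. By (A.4), the eigenvalue of $G$ on $v_j$ is $G_j(\nu)+O(\|C^\circ\|_F)$. The sequence $G_j(\nu)$ is nonincreasing in $j$, while $c_j-\nu$ is nondecreasing and sums to zero. Chebyshev's sum inequality gives

$$\langle C^\circ,G\rangle\le\sum_j(c_j-\nu)G_j(\nu)+K\|C^\circ\|_F^2\le K\|C^\circ\|_F^2 .$$

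This bound is linear in $G$, so it also holds for $\bar G$. Thus $\frac d{dt}\|C^\circ\|_F^2\le2K\|C^\circ\|_F^2$, and $C^\circ\equiv0$. Taking traces gives (3.2). The path $C$ is therefore unique, and (i) follows from Proposition 10 and Lemma 9.

For (ii), note that $\Psi(\nu)\ge2m\nu^3$, so the infimum defining $\rho_*$ is attained. If $\rho\ge\rho_*$, a minimizer is an upper barrier for (3.2). If $\rho<\rho_*$, then $\nu$ increases and explodes at the stated time. The time at which $\Phi(\nu)$ reaches $L$ tends to $t_*$ as $L\to\infty$.

For (iii), we may take $\delta$ small. The matrix $\bar G=\dot C+2\rho C$ is scalar, so the average of $G_n$ over $[tN,(t+\delta)N]$ is asymptotically scalar. At the start of this interval, the extreme eigenvalues of $G_n$ differ by $G_1(\nu(t))-G_m(\nu(t))+o(1)$, which is bounded below. Hence $G_n$ moves by an amount independent of $\delta$. Now $G$ is locally Lipschitz in $(X,e,C)$, while $e\to0$ and $C$ moves by $O(\delta)$. So $X$ moves by at least a constant. ∎

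**Computations for Remark 3.** We have $\partial f^*/\partial c_j=4(s_j\vee c_j)$. For $\rho=0$, keeping feature $j$ in direction $v_j$ would give the initial slope $4\sum_j(s_j\vee\nu_0)G_j(\nu_0)$. The true slope is $\frac4m\sum_j(s_j\vee\nu_0)\sum_jG_j(\nu_0)$. By Chebyshev's inequality, it is strictly smaller when $s_1>s_m\vee\nu_0$.

Next, $s^2+\nu^2-(s-\nu)_+^2$ lies between $\max(2s\nu,\nu^2)$ and $2s\nu+\nu^2$. Under (W2), this gives

$$\Phi(\nu)\asymp m(\nu+m^{-\gamma})^2,\qquad\Psi(\nu)\asymp m(\nu+m^{-\gamma})^3.\tag{C.1}$$

Integrating $1/\Psi$ gives $t_*\asymp m^{2\gamma-1}$.

## Appendix D. Proofs of Theorems 4 and 6

Here $\rho=0$. Define

$$\phi_-(\nu)=\Phi(\nu)+8\nu(s_m\vee\nu),\qquad\phi_+(\nu)=\Phi(\nu)+8\nu(s_1\vee\nu),\qquad k(p)=\int\frac{1-e^{-4\omega p}}{4\omega}\,\mu(d\omega).$$

In Regime II, $k(p)=\kappa_\beta p^q$. In Regime III, $k$ increases continuously from $0$ to $\bar\eta/4$.

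For a positive semidefinite matrix $A$, let $[A]_j$ be the average of its $j$ largest eigenvalues. The function $f^*$ is nondecreasing in each $c_j$. So (A.4) and convexity give

$$\phi_-(\lambda_{\min}(C))\,\bar F\preceq\bar G\preceq\phi_+(\|C\|)\,\bar F,\qquad\bar F\succeq C,\qquad[\bar F]_j\le[C]_j+[S]_j.\tag{D.1}$$

### D.1. A scalar comparison

The matrices $\bar F(s)$ need not commute. The next lemma nevertheless reduces (B.1) to scalar inequalities.

**Lemma 15.** *Let $\phi\ge0$ be nondecreasing and right-continuous, and give $d\phi$ an atom of mass $\phi(0)$ at $0$. Put*

$$A=\int\!\!\int_0^t\phi(s)\,\Pi_\omega(t,s)\bar F(s)\Pi_\omega(t,s)^\top ds\,\mu(d\omega).$$

*Then*

$$\lambda_{\min}(A)\ge\int_{[0,t]}k\Big(\int_s^t\lambda_{\min}(\bar F)\Big)d\phi(s),\qquad[A]_j\le\int_{[0,t]}k\Big(\int_s^t[\bar F]_j\Big)d\phi(s).$$

**Proof** Write $\Pi=\Pi_\omega(t,s)$. Then

$$\partial_s(\Pi\Pi^\top)=4\omega\,\Pi\bar F(s)\Pi^\top.\tag{D.2}$$

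By Fubini's theorem, $A=\int\!\int_{[0,t]}(4\omega)^{-1}(I-\Pi\Pi^\top)\,d\phi(s)\,\mu(d\omega)$. The first bound follows from $\|\Pi\|^2\le\exp(-4\omega\int_s^t\lambda_{\min}(\bar F))$.

For the second, let $V$ have $j$ orthonormal columns, and put $Z=\Pi^\top V$. Then $\partial_sZ=2\omega\bar FZ$, so $\partial_s\log\det(Z^\top Z)\le4\omega j[\bar F]_j$. The AM–GM inequality gives

$$\tfrac1j\operatorname{tr}(V^\top\Pi\Pi^\top V)\ge\det(Z^\top Z)^{1/j}\ge\exp\Big(-4\omega\int_s^t[\bar F]_j\Big).$$

Integrate, and maximize $\frac1j\operatorname{tr}(V^\top AV)$ over $V$. ∎

We record two consequences. First, as long as $\|C\|\le2\nu_0$,

$$\|C(t)\|\le\nu_0+\phi_+(2\nu_0)\,k\big((2\nu_0+s_1)t\big).$$

So $\|C\|\le2\nu_0$ on an interval $[0,t_-]$ with $t_->0$. This gives the lower bounds on the blow-up time in Theorems 4(i) and 6(ii).

Second, taking $\phi$ to be a step function gives

$$C\succeq\nu I\text{ on }[t-w,t]\quad\Longrightarrow\quad C(t)\succeq\phi_-(\nu)\,k(\nu w)\,I.\tag{D.3}$$

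### D.2. Proof of Theorem 6

Since $\mu=\bar\eta\omega\pi$, equations (B.1) and (D.2) give, for every $\nu$,

$$C(t)-\nu I=(\nu_0-\nu)\!\int\!\Pi_\omega(t,0)\Pi_\omega(t,0)^\top d\pi+\int\!\!\int_0^t\Pi_\omega\Big(\bar G-\frac{4\nu}{\bar\eta}\bar F\Big)\Pi_\omega^\top ds\,d\mu.\tag{D.4}$$

(i) We have $\phi_+(\nu)-\phi_-(\nu)\le8\nu(s_1-s_m)$. So the hypothesis provides $\nu>\nu_0$ with $\phi_+(\nu)<4\nu/\bar\eta$. At a first time with $\|C(t)\|=\nu$, the right side of (D.4) would be negative definite, by (D.1). This is a contradiction. Hence $C\prec\nu I$ and $f^*(C)\le\Phi(\nu)$ on every limit path.

(ii) Choose $\delta>0$ and $0<\nu_1<\nu_0$ such that $\phi_-(\nu)\ge(1+2\delta)4\nu/\bar\eta$ for all $\nu\ge\nu_1$. The same first-time argument gives $C\succ\nu_1I$ throughout.

Choose $p$ with $k(p)\ge\frac{\bar\eta}4\cdot\frac{1+\delta}{1+2\delta}$. Suppose $C\succeq\nu I$ from some time on, with $\nu\ge\nu_1$. By (D.3), $C\succeq(1+\delta)\nu I$ after a further delay $p/\nu$. These delays have a finite sum $t_+$, and no limit path extends beyond $t_+$.

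(iii) We have $\Phi(\nu)\ge\varsigma^2+2m\nu^2$, so $\Xi_m\ge\varsigma\sqrt{m/2}$. Under (W1), dominated convergence gives

$$\|S\|_F^2-\sum_{j\le m}(s_j-\nu)_+^2\to0\qquad\text{as }m\to\infty\text{ and }\nu\to0.\tag{D.5}$$

Taking $\nu=\varsigma/\sqrt{2m}$ then gives the matching upper bound. Under (W2), use (C.1). ∎

### D.3. Proof of Theorem 4

Here $\pi=\delta_0$, so the first term of (B.1) equals $\nu_0I$.

(i) Since $\phi_-(\nu)\ge2\nu^2$, (D.3) doubles a lower bound $\nu$ after a delay $\nu^{-1}(\kappa_\beta\nu)^{-1/q}$. Starting from $\nu_0$, these delays have a finite sum $t_+$.

(ii) *The reference solution.* The contraction mapping theorem gives a unique maximal continuous solution of (3.3). It is increasing, since its Picard iterates from $0$ are. It satisfies $\mathsf u(p)\ge p^q$ and $\mathsf u(p+p')\ge(p')^q\mathsf u(p)^2$. The doubling argument of (i) shows $p_*<\infty$. Since $q<1$, we also have $t_\beta<\infty$.

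Measure time in units of $\tau_m$, and measure $C$ and $\bar F$ in units of $\varsigma/\sqrt{2m}$. Let $\underline u$, $u_j$, $u_{\rm in}$ and $\xi_j$ be the rescaled versions of $\lambda_{\min}(C)$, $[C]_j$, $\nu_0$ and $[S]_j$. With $\phi=\varsigma^2\psi$, the integrals in Lemma 15 become

$$\mathcal V[v,\psi](t)=\int_{[0,t]}\Big(\int_s^tv\Big)^qd\psi(s).$$

This expression is increasing in $v$. Integrating (3.3) by parts gives $u=\mathcal V[u,1+u^2]$ on $[0,t_\beta)$.

*Lower bound.* As long as $\underline u\ge u$, (D.1) gives $\bar G\succeq\varsigma^2(1+u^2)\bar F$. Lemma 15 then gives $\underline u\ge u_{\rm in}+u$. Since $u_{\rm in}>0$, the two curves never meet. Therefore $f^*(C)\ge\varsigma^2(1+u^2)$, and we can take $t_+=t_\beta\tau_m$.

*A supersolution.* Fix $t_1<t_\beta$. For small $\delta_1>0$, put $w(t)=u((1+\delta_1)t+\delta_1)$ on $[0,t_1]$. In the equation for $u$, move the mass that $d(1+u^2)$ gives to $[0,\delta_1]$ to the point $\delta_1$. This only decreases the right side, so

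$$w\ge(1+\delta_1)^q\,\mathcal V[w,1+w^2].$$

Also $w\ge u(\delta_1)>0$. So for small $\delta_2>0$, with $\psi=1+\delta_2+w^2$,

$$w>\delta_2+\mathcal V[w+\delta_2,\psi]\qquad\text{on }[0,t_1].\tag{D.6}$$

*Upper bound.* In this step, constants do not depend on $m$. In the original units, let

$$\Theta=f^*(C)+8\|C\|\,(s_1\vee\|C\|).$$

By (A.4), $\bar G\preceq\Theta\bar F$. By (W1) and (D.5), $\Theta(0)=\varsigma^2+o_m(1)$ and $u_{\rm in}=o_m(1)$. Work up to the first time at which $\Theta=\varsigma^2\psi$, or up to $t_1$ if that is earlier. On this interval, Lemma 15 and (D.1) give

$$u_j\le\delta_2+\mathcal V[u_j+\xi_j,\psi].$$

If $\xi_j\le\delta_2$, then (D.6) and a first-time argument give $u_j<w$. If $\xi_j>\delta_2$, then $\sup u_j\le\delta_2+K(\sup u_j+\xi_j)^q$. Since $q<1$, this gives $u_j\le K\xi_j^q$.

We may assume $\gamma<1$, so that $\xi_j\le Km^{1/2}j^{-\gamma}$. The $j$-th largest rescaled eigenvalue of $C$ is at most $u_j$. Hence

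$$\frac{2\|C\|_F^2}{\varsigma^2}\le w^2+\frac Km\sum_{j\le m}\xi_j^{2q}\le w^2+K\big(m^{q-1}\log m+m^{-q(2\gamma-1)}\big),$$

and $\|C\|\le Km^{(q-1)/2}$. By (D.5), it follows that $\Theta\le\varsigma^2(1+w^2)+o_m(1)$. For large $m$, then, $\Theta$ never reaches $\varsigma^2\psi$.

We have shown that every limit path satisfies

$$\varsigma^2(1+u^2)\le f^*(C)\le\varsigma^2(1+\delta_2+w^2)$$

up to time $t_1$. Letting $\delta_1,\delta_2\to0$ and applying Proposition 10 gives the risk curve. Since $t_1<t_\beta$ was arbitrary, we can take $t_-=(1-o_m(1))\,t_\beta\tau_m$. ∎

## Appendix E. Proof of Proposition 7

Condition on the current state, and put

$$p=\frac{\|W^\top x\|^2}{\|x\|^2\|W\|_F^2}\in[0,1],\qquad\bar p=\frac{\mathbb E\|W^\top x\|^2}{\operatorname{tr}\Sigma\,\|W\|_F^2}\ge\frac{\lambda_{\min}(\Sigma)}{\operatorname{tr}\Sigma},\qquad Z=1+\eta\,\mathfrak r\,\|x\|^2 .$$

One step multiplies $\|W\|_F^2$ by $1-p+pZ^2$. By the convexity of $a\mapsto a^{-1/4}$, it multiplies $\|W\|_F^{-1/2}$ by at most $1-p+p|Z|^{-1/2}$.

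Given $x$, the variable $Z$ is Gaussian with standard deviation $\varsigma\eta\|x\|^2$. So $\mathbb E[|Z|^{-1/2}\mid x]\le K(\varsigma\eta)^{-1/2}\|x\|^{-1}$.

Since $r_{\rm eff}\ge8$, we have $\mathbb Ee^{-a\|x\|^2}\le(1+a\operatorname{tr}\Sigma/4)^{-4}$ for $a\ge0$. Integrating against $a^2/2$ gives $\mathbb E\|x\|^{-6}\le K(\operatorname{tr}\Sigma)^{-3}$. Cauchy–Schwarz and the Gaussian fourth-moment bound now give

$$\mathbb E\big[p\|x\|^{-1}\big]\le\frac{K\bar p}{\sqrt{\operatorname{tr}\Sigma}},\qquad\mathbb Ep\ge\frac{(\mathbb E\|W^\top x\|)^2}{\operatorname{tr}\Sigma\,\|W\|_F^2}\ge\frac{\bar p}3 .$$

The expected multiplier is therefore at most

$$1-\frac{\bar p}3+\frac{K\bar p}{\sqrt{\varsigma\eta\operatorname{tr}\Sigma}}\le1-\frac{\bar p}4,$$

provided $\varsigma\eta\operatorname{tr}\Sigma$ exceeds an absolute constant. So $\mathbb E[\|W_n\|_F^{-1/2}\mid W_0]$ is summable in $n$, and $\|W_n\|_F\to\infty$ almost surely. Since $\Sigma\succ0$, (2.1) gives $R_n\to\infty$. ∎
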